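\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\qedwhite}{\hfill\ensuremath{\Box}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\title{The Local Minimax Risk of Distributed Estimation\\ over Quantum Links via Fisher Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fisher information yields tight lower bounds for distributed estimation under communication and local privacy constraints. In these bounds, the tails of the score set the price of a constraint. For instance, estimating a $d$-dimensional Gaussian mean at the centralized rate takes order $d$ bits per client, or a privacy level of order $d$.

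We determine what replaces this theory when the samples remain classical but the links are quantum. For \emph{every} regular model, one round trip of $b$ qubits per client can recover $4^b/2$ dimensions of Fisher information, and no interactive scheme with the same traffic recovers more than $4^b-1$. Hence $\frac12\log_2 d+O(1)$ qubits are necessary and sufficient for full H\'ajek--Le Cam efficiency, whatever the tails. Under $\varepsilon$-local differential privacy we find the exact local minimax squared risk, for every regular model and every $\varepsilon$. It is the least variance of an influence function that is private only in its first two moments. We also give tight finite-sample $L_q$ rates. In particular, privacy level $\ln d$ suffices for the centralized Gaussian rate once $n\ge d^2$.
\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}
Given $n$ samples from a regular model $P_\theta$, the Fisher information $I_X(\theta)$ determines how well each instance $\theta\in\R^d$ can be estimated \cite{vdv}. In distributed estimation each sample stays with a client, whose messages must be short or private. One would like an equally complete answer there: how much information about $\theta$ can reach the server, for a given model and a given instance?

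For classical messages, Barnes, Han and \"Ozg\"ur \cite{bho} and Barnes, Chen and \"Ozg\"ur \cite{bco} tied the answer to the tails of the score. A $b$-bit message has Fisher information of trace $O(2^b)$ if the score has bounded variance, $O(b^2)$ if it is sub-exponential, and $O(b)$ if it is sub-Gaussian. Under $\varepsilon$-local differential privacy (LDP) with $\varepsilon\ge1$, the bounds are $O(e^\varepsilon)$, $O(\varepsilon^2)$ and $O(\varepsilon)$. Chen and \"Ozg\"ur \cite{co} turned these into lower bounds for all $L_q$ losses, including local bounds for discrete distributions that extend \cite{cko}. See \cite{zdjw,bgmnw,acst} for other methods. The bounds hold for blackboard protocols, so no classical interaction reaches the centralized rate for a Gaussian mean unless $b$ or $\varepsilon$ is of order $d$.

However, these results leave open whether the limits come from the constraints themselves or from the use of classical messages. We keep the samples and the estimate classical, allow the messages to be quantum, and answer the instance-wise question for all regular models. Our contributions are the following.
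\begin{itemize}
\item \textbf{A model-free law for communication.} With $b$ qubits in each direction, the attainable information matrices per client are those with $J\preceq I_X$ and $\Tr(I_X^{-1}J)\le\beta$, up to the gap between $\beta=4^b/2$ and $\beta=4^b-1$ (Theorem~\ref{thm:localb}). The tails of the score play no role. As soon as $4^b\ge2d$, the local minimax $L_q$ risk equals the unconstrained one, including its constant.
\item \textbf{An exact formula for privacy.} The local minimax squared risk under $\varepsilon$-LDP is obtained by requiring privacy only against squares of affine tests (Theorem~\ref{thm:localeps}). On a finite sample space this is a semidefinite program. The optimal schemes satisfy pure $\varepsilon$-LDP against an arbitrary quantum server.
\item \textbf{Finite-sample rates.} For the Gaussian location, diagonal covariance and product Bernoulli models of \cite{co}, the minimax $L_q$ risk is of order $d\,(d/(n\min(K,d)))^{q/2}$ once $n\ge d\min(K,d)$. Here $K=4^b$ or $K=e^\varepsilon\ge4$ (Corollaries~\ref{cor:lower} and~\ref{cor:upper}).
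\end{itemize}
The converses allow any number of rounds, while the schemes use one round trip per client. The outgoing leg is essential: with quantum uplinks alone, the classical Gaussian bound remains true (Proposition~\ref{prop:uplink}).

Several of our tools come from earlier work. Reading a vector from a linear phase by a Fourier measurement is Jordan's idea \cite{jordan}, used for multivariate mean estimation from quantum oracles in \cite{chj}. With repeated visits to each client, such oracle methods are a natural route to the centralized \emph{rate} with polylogarithmic communication. Our subject is the exact dependence on $b$ inside that range, and the constant in the risk. Phase accumulation has been used for secure aggregation in \cite{lkscp}. Our probe states are in the spirit of the perturbative error-correcting codes of Zhou and Jiang \cite{zj}. The first step of our converse is the right logarithmic derivative bound for channel estimation \cite{hayashi,kw}; see also \cite{add}.

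Exponential quantum savings are known for other learning tasks, in communication \cite{gilboa} and in memory \cite{zhao}. For one-way quantum LDP, Yoshida \cite{yoshida} proves a constant-factor advantage at high privacy. We know of no earlier characterization of the local risk for interactive quantum schemes.

\paragraph*{Organization.} Section~\ref{sec:prelim} recalls the $L_q$ van Trees inequality. Section~\ref{sec:global} defines the schemes and gives the global bounds. Section~\ref{sec:local} contains the two main theorems, and Section~\ref{sec:conclusion} lists what remains open. Full proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}
We write $|\cdot|$ for the Euclidean norm, $\|A\|$ for the operator norm, $A^+$ for the pseudoinverse and $\preceq$ for the semidefinite order. Throughout, $1\le q<\infty$, and $P_\theta$ has density $f_\theta$ with respect to a measure $\lambda$.

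\begin{assumption}\label{as:reg}
On the interior of $\Theta\subseteq\R^d$, the map $\theta\mapsto\sqrt{f_\theta}\in L^2(\lambda)$ is continuously differentiable and $I_X(\theta)$ is nonsingular.
\end{assumption}

Let $S=S_\theta(X)$ be the score. We use these standard consequences of the assumption. We have $\E S=0$, and $f_\theta$ and $\nabla f_\theta$ are continuous in $L^1(\lambda)$. A randomized function $Y$ of $X^n$ has score $\E[\sum_iS(X_i)\mid Y]$, so $I_Y\preceq nI_X$. For bounded $g$, the map $\theta\mapsto\E_\theta g(Y)$ is $C^1$ with gradient $\E[g(Y)\sum_iS(X_i)]$.

For $J\succeq0$, put
\[
\Phi_q(J)=\sum_{j=1}^d\big((J^{-1})_{jj}\big)^{q/2},
\]
with $\Phi_q(J)=\infty$ if $J$ is singular. This function is decreasing, and continuous as a map into $(0,\infty]$. Let
\[
\kappa(q)=\left(\frac{\sqrt{2\pi e}}{2e^{1/q}\Gamma(1/q)q^{1/q-1}}\right)^{q},\qquad \mu(q)=\E|\mathcal N(0,1)|^q,
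\]
so that $\kappa(2)=\mu(2)=1$. We need the generalized van Trees inequality of Chen and \"Ozg\"ur \cite{co} in the following coordinatewise form.

\begin{lemma}\label{lem:vt}
Let $\pi$ be a prior density such that $\sqrt\pi$ is $C^1$ and compactly supported in the interior of $\Theta$. Let $\bar J=\int I_Y(\theta)\pi(\theta)d\theta+4\int\nabla\sqrt\pi\,\nabla\sqrt\pi^{\,\top}$. Then every estimator $\hat\theta(Y)$ satisfies
\[
\int\E_\theta\|\hat\theta-\theta\|_q^q\,\pi(\theta)d\theta\ge\kappa(q)\Phi_q(\bar J).
\]
\end{lemma}

\section{Distributed Estimation under Information Constraints}\label{sec:global}
\subsection{Problem Setup}
Client $i\in[n]$ holds a classical sample $X_i\sim P_\theta$, independently of the others. The parties share classical randomness but no prior entanglement. The server has an arbitrary quantum memory and ends with a classical output $Y$.

Before client $i$ sends anything, it receives a free classical \emph{instruction} $z_i$ from an arbitrary finite set. The instruction may depend on everything the server has seen. It fixes a finite schedule of finite-dimensional quantum messages to and from the client. Clients may keep quantum memory, and the server may interleave their sessions. We call this class $\Pi_{\sf int}$. The subclass $\Pi_{\sf rt}$ consists of \emph{round-trip} schemes, in which each client receives one system, applies a channel depending on its sample, and returns the system.

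Fix the shared randomness. The behavior of client $i$ with instruction $z$ and sample $x$ is described by its Choi operator $\Gamma_{i,z}(x)\succeq0$. This operator acts on the tensor product of all the client's message spaces, and its trace is the product of the incoming dimensions. For each event $E$ and each $\mathbf z=(z_1,\dots,z_n)$, there is an operator $R_{E,\mathbf z}\succeq0$, depending only on the server, such that
\begin{equation}\label{eq:born}
\Pr(Y\in E,\ \mathbf z\mid x^n)=\Tr\Big[R_{E,\mathbf z}\bigotimes_{i=1}^n\Gamma_{i,z_i}(x_i)\Big].
\end{equation}
This is the composition rule for quantum strategies \cite{gw,cdp}. It holds because, once every party's Kraus operators are fixed, the final amplitude is multilinear in those of the clients.

\paragraph*{$b$-qubit communication constraint.} For an integer $b\ge1$, the dimensions of all messages to and from a client, apart from its instruction, have product at most $K=4^b$. A round trip may thus carry $b$ qubits each way. Classical sequential $b$-bit schemes are included, by taking the past transcript as the instruction.

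\paragraph*{$\varepsilon$-local privacy constraint.} With $K=e^\varepsilon$, we require
\[
\Gamma_{i,z}(x)\preceq K\,\Gamma_{i,z}(x')\qquad\text{for all }i,z,x,x'
\]
and all values of the shared randomness. Dimensions are unrestricted. By \eqref{eq:born}, whatever a server observes is then $\varepsilon$-differentially private in $x_i$, even if it deviates from the scheme and controls all other clients. For classical messages this is the usual definition.

\medskip
The global risk is $\mathsf R(L_q,\Theta)=\inf_{\Pi_{\sf int}}\sup_{\theta\in\Theta}\E\|\hat\theta-\theta\|_q^q$, where the infimum respects the constraint in question.

\subsection{Global Minimax Lower Bounds}
Of the three classical bounds, the one that uses only the variance of the score survives.

\begin{theorem}[Fisher information bound]\label{thm:fisher}
Under either constraint, every scheme in $\Pi_{\sf int}$ satisfies
\[
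\Tr\big(I_X(\theta)^{-1}I_Y(\theta)\big)\le n\min(K-1,d).
\]
\end{theorem}

\begin{corollary}\label{cor:lower}
The following hold under either constraint.
\begin{itemize}
\item Product models: let $P_\theta$ be $\mathcal N(\theta,\Id)$ with $\Theta=[-1,1]^d$, or $\mathcal N(0,\operatorname{diag}\theta)$ with $\Theta=[1,2]^d$, or $\prod_j\mathsf{Bern}(\theta_j)$ with $\Theta=[0,1]^d$. Then
\begin{equation}\label{eq:prod}
\mathsf R(L_q,\Theta)\gtrsim_q d\,\min\Big\{1,\frac{d}{n\min(K,d)}\Big\}^{q/2}.
\end{equation}
\item Bounded vectors: for estimating the mean of an arbitrary law on $[-1,1]^d$, the minimax $L_q$ risk is
\begin{equation}\label{eq:cube}
\gtrsim_q d\,\min\Big\{1,\frac{d}{n\min(K,d)}+\frac{d^2}{n^2\Lambda^2}\Big\}^{q/2},
\end{equation}
where $\Lambda=\varepsilon$ for privacy and $\Lambda=\ln(8nK)$ for communication.
\end{itemize}
\end{corollary}

\subsection{Achievability}
A single scheme meets both constraints, and it needs no statistical assumption.

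\begin{theorem}[Averaging in one round trip]\label{thm:avg}
Let $K\ge4$. There is a scheme in $\Pi_{\sf rt}$ that is $(\ln K)$-LDP, uses systems of dimension at most $\sqrt K$, and has the following property. For all $x_1,\dots,x_n\in[-1,1]^d$ with average $\bar x$, its output $\hat x$ is unbiased and
\[
\max_j\E(\hat x_j-\bar x_j)^2\le C\Big(\frac{d}{n\min(K,d)}+\frac{d^2}{n^2}\Big),
\]
where $C$ is a universal constant.
\end{theorem}

\begin{corollary}\label{cor:upper}
Let $K\ge4$. Up to factors depending only on $q$, round-trip schemes attain \eqref{eq:prod} whenever $n\ge d\min(K,d)$. For every $n$, they attain \eqref{eq:cube} with $\Lambda$ replaced by $1$.
\end{corollary}

Thus, for a Gaussian mean with $n\ge d^2$, the centralized rate is reached with $b=\frac12\log_2d+O(1)$ or with $\varepsilon=\ln d+O(1)$. Classically, both must be of order $d$. The improvement cannot come from compressing each sample into a quantum state.

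\begin{proposition}\label{prop:uplink}
Suppose each client receives only its instruction and sends one quantum message. Then, for $\mathcal N(\theta,\Id)$ and under either constraint, $\Tr I_Y(\theta)\le2n\ln K$.
\end{proposition}

\section{Local Minimax Bounds for Regular Models}\label{sec:local}
We now take any model satisfying Assumption~\ref{as:reg} and any interior point $\theta_0$. Define
\[
\underline{\mathsf R}_q(\theta_0)=\lim_{h\downarrow0}\ \liminf_{n\to\infty}\ n^{q/2}\inf_{\Pi_{\sf int}}\ \sup_{|\theta-\theta_0|\le h}\E_\theta\|\hat\theta-\theta\|_q^q.
\]
Define $\overline{\mathsf R}_q(\theta_0)$ in the same way with $\limsup$ and $\Pi_{\sf rt}$, so that $\underline{\mathsf R}_q\le\overline{\mathsf R}_q$. For a set $\mathcal J$ of matrices, write $V_q(\mathcal J)=\inf_{J\in\mathcal J}\Phi_q(J)$.

\subsection{$b$-qubit communication constraint}
Let
\[
\mathcal B_\theta(\beta)=\big\{J:\ 0\preceq J\preceq I_X(\theta),\ \Tr(I_X(\theta)^{-1}J)\le\beta\big\}.
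\]

\begin{theorem}[$b$-qubit local minimax risk]\label{thm:localb}
For every $b\ge1$,
\[
\kappa(q)\,V_q\big(\mathcal B_{\theta_0}(4^b-1)\big)\le\underline{\mathsf R}_q(\theta_0)\le\overline{\mathsf R}_q(\theta_0)\le\mu(q)\,V_q\big(\mathcal B_{\theta_0}(4^b/2)\big).
\]
If $4^b\ge2d$, both risks equal the unconstrained value $\mu(q)\Phi_q(I_X(\theta_0))$ for every $q$. If $4^b\le d$, then $\underline{\mathsf R}_2(\theta_0)$ is strictly larger than the unconstrained value.
\end{theorem}

\paragraph*{Sketch of the proof.} It suffices to add up projected scores $u_1,\dots,u_T$ with error $o(\sqrt T)$. The server holds a vector $t$ in superposition and sends each client half of a probe state depending on $t$. The client applies $e^{\iu\delta H_u}$, where $H_u$ is a block off-diagonal Hermitian matrix that encodes $u$. Such matrices of size $2^b$ form a real space of dimension $4^b/2$, and a product of three of them is traceless. So the probe can give $H_u$ the mean $\ip tu$ while all second moments stay independent of $t$. The server can then erase almost all dependence of the returned probe on $t$, except for the phase $e^{\iu\delta\ip tu}$. These phases multiply, and a Fourier measurement of $t$ reveals $\sum_iu_i$. The converse follows from Theorem~\ref{thm:fisher} and Lemma~\ref{lem:vt}. Details are in Appendix~\ref{app:local}. \qedwhite

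\begin{remark}
Since $\frac12\mathcal B_\theta(4^b-1)\subseteq\mathcal B_\theta(4^b/2)$, the two sides differ by a factor of at most $2$ when $q=2$. The number $4^b-1$ cannot be lowered for all models: superdense coding \cite{bw} transmits a symbol from an alphabet of size $4^b$ exactly.
\end{remark}

\subsection{$\varepsilon$-local differential privacy}
Let $Z\in\R^p$ be a classical randomized function of $X$, with $p$ arbitrary. Call $Z$ \emph{$\varepsilon$-moment-private} if
\begin{equation}\label{eq:mp}
\E[\ell(Z)^2\mid X=x]\le e^\varepsilon\,\E[\ell(Z)^2\mid X=x']<\infty
\end{equation}
for all $x,x'$ and all affine $\ell:\R^p\to\R$. Ordinary LDP demands this inequality for all nonnegative functions in place of $\ell^2$. The \emph{linear information} of $Z$ is the covariance of the best affine predictor of $S$ from $Z$:
\[
L_\theta(Z)=\Cov(S,Z)\Cov(Z)^+\Cov(Z,S).
\]
Let $\mathcal L_\theta(\varepsilon)$ be the set of matrices $L_\theta(Z)$ over all $\varepsilon$-moment-private $Z$.

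\begin{theorem}[$\varepsilon$-LDP local minimax risk]\label{thm:localeps}
For every $\varepsilon>0$,
\[
\kappa(q)\,V_q\big(\mathcal L_{\theta_0}(\varepsilon)\big)\le\underline{\mathsf R}_q(\theta_0)\le\overline{\mathsf R}_q(\theta_0)\le\mu(q)\,V_q\big(\mathcal L_{\theta_0}(\varepsilon)\big).
\]
For $q=2$ the bounds coincide, and both risks equal
\begin{equation}\label{eq:sdp}
\inf\big\{\E_{\theta_0}|Z|^2:\ Z\in\R^d\text{ is $\varepsilon$-moment-private},\ \E_{\theta_0}[ZS^\top]=\Id\big\}.
\end{equation}
\end{theorem}

Problem \eqref{eq:sdp} involves $Z$ only through the matrices $M_x=\E[(1,Z)(1,Z)^\top\mid X=x]$, and \eqref{eq:mp} reads $M_x\preceq e^\varepsilon M_{x'}$. On a finite sample space it is therefore a semidefinite program with one block of size $d+1$ per symbol.

\begin{remark}
The exponential gain is visible in a simple example. For $\mathcal N(\theta,\Id)$, let $Z$ be the sign vector of $X-\theta_0$ with probability $1/2$, and a uniform sign vector otherwise. Then $L_{\theta_0}(Z)=\Id/(2\pi)$. As a classical message, $Z$ has privacy level $\ln(2^d+1)$. But $\frac12\Id\preceq M_x\preceq\frac{d+2}2\Id$, so $Z$ is moment-private at level $\ln(d+2)$.
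\end{remark}

\section{Conclusion and Future Works}\label{sec:conclusion}
Over two-way quantum links, the local cost of a communication constraint is determined by $I_X(\theta)$ alone, up to a factor of $2$ in squared risk. The local cost of privacy is exactly that of a second-moment constraint. One round trip suffices in both cases.

Three questions remain. We have not closed the gap between $4^b/2$ and $4^b-1$, and the exact value may depend on the model. Our communication converse counts the downlink, so it does not cover unlimited prior entanglement. Finally, our schemes assume noiseless links and a coherent continuous register at the server, and we have not studied noise or computational cost.

\appendix
\section{Missing Proofs}

\subsection{Proof of Theorem~\ref{thm:fisher}}\label{app:fisher}
The bound $nd$ follows from $I_Y\preceq nI_X$. Revealing the shared randomness can only increase $I_Y$, so we condition on it. By martingale convergence, $I_Y$ is a limit of the informations of finite quantizations of $Y$, so we may assume $Y$ is finite.

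\paragraph{Reducing to one client.} Fix $v\in\R^d$ and let $s=v^\top S$. For each pair $(i,z)$, put
\[
\bar\Gamma=\E\,\Gamma(X),\qquad\dot\Gamma=\E[s(X)\Gamma(X)],\qquad N=\dot\Gamma\bar\Gamma^+.
\]
Almost surely $\Gamma(X)$ vanishes on $\ker\bar\Gamma$, so $N\bar\Gamma=\bar\Gamma N^*=\dot\Gamma$. Let $G_{\mathbf z}=\bigotimes_i\bar\Gamma_{i,z_i}$ and $N_{\mathbf z}=\sum_iN_{i,z_i}$, each summand acting on its own factor. By \eqref{eq:born}, the law of $Y$ and its derivative in direction $v$ are
\[
p(y)=\sum_{\mathbf z}\Tr(R_{y,\mathbf z}G_{\mathbf z}),\qquad\dot p(y)=\sum_{\mathbf z}\Tr(R_{y,\mathbf z}N_{\mathbf z}G_{\mathbf z}).
\]
Apply Cauchy--Schwarz to $R_{y,\mathbf z}^{1/2}G_{\mathbf z}^{1/2}$ and $R_{y,\mathbf z}^{1/2}N_{\mathbf z}G_{\mathbf z}^{1/2}$. This gives
\[
v^\top I_Yv=\sum_y\frac{\dot p(y)^2}{p(y)}\le\sum_{y,\mathbf z}\Tr(R_{y,\mathbf z}N_{\mathbf z}G_{\mathbf z}N_{\mathbf z}^*).
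\]
Expand the right side over pairs of clients $(i,l)$. For $i\ne l$, the factors $i$ and $l$ both become $\dot\Gamma$. The probabilities \eqref{eq:born} sum to one for every $x^n$, so this term is $\E[s(X_i)s(X_l)]=0$.

For $i=l$, define $\tilde\tau_{i,z}\succeq0$ by
\[
\Tr(\tilde\tau_{i,z}A)=\sum_{y,\ \mathbf z:\,z_i=z}\Tr\Big[R_{y,\mathbf z}\Big(A\otimes\bigotimes_{l\ne i}\bar\Gamma_{l,z_l}\Big)\Big].
\]
Then $\Tr(\tilde\tau_{i,z}\Gamma_{i,z}(x))=\Pr(z_i=z\mid X_i=x)$. This number $w_{i,z}$ does not depend on $x$, because the instruction precedes the client's messages. If $w_{i,z}=0$, then $\tilde\tau\bar\Gamma=0$ and the pair contributes nothing. Otherwise put $\tau=\tilde\tau/w_{i,z}$. We obtain
\begin{equation}\label{eq:single}
I_Y\preceq\sum_{i,z}w_{i,z}Q_{i,z},\qquad v^\top Qv=\Tr(\tau\dot\Gamma\bar\Gamma^+\dot\Gamma),\qquad\Tr(\tau\Gamma(x))=1\ \text{ for all }x,
\end{equation}
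where $\sum_zw_{i,z}=1$ for each $i$.

\paragraph{Bounding one client.} Let $F(x)=\tau^{1/2}\Gamma(x)(\bar\Gamma^+)^{1/2}$. In the Frobenius norm, $\|\E F\|_F^2=1$ and $\|\E[sF]\|_F^2=v^\top Qv$. The constant $1$ and the coordinates of $I_X^{-1/2}S$ are orthonormal, so Bessel's inequality gives
\[
1+\Tr(I_X^{-1}Q)\le\E\|F\|_F^2=\E\Tr\big(\tau\Gamma(X)\bar\Gamma^+\Gamma(X)\big).
\]
The operator $\Gamma(x)^{1/2}\tau\Gamma(x)^{1/2}$ is positive with trace one, so $\Gamma(x)\tau\Gamma(x)\preceq\Gamma(x)$. The right side is therefore at most $\Tr(\bar\Gamma^+\bar\Gamma)$, which is at most $K$ under the communication constraint.

Under the privacy constraint, $\Gamma(x)\preceq K\bar\Gamma$. Hence $\Gamma(x)\bar\Gamma^+\Gamma(x)\preceq K\Gamma(x)$, and the right side is again at most $K$. \qedwhite

\subsection{Proof of Corollary~\ref{cor:lower}}
For the product models, take a product prior whose factor is a fixed smooth bump inside the parameter interval. On its support $I_X\preceq C\,\Id$, so Theorem~\ref{thm:fisher} gives $\Tr\bar J\le Cn\min(K,d)+Cd$. Since $(\bar J^{-1})_{jj}\ge1/\bar J_{jj}$, Jensen's inequality gives $\Phi_q(\bar J)\ge d(d/\Tr\bar J)^{q/2}$. Lemma~\ref{lem:vt} yields \eqref{eq:prod}, and with it the first term of \eqref{eq:cube}.

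For the second term we use a packing argument, as in \cite{ht}. Under the communication constraint, first modify the scheme. With probability $1/(8n)$, each client discards all it receives and sends maximally mixed states. This changes the law of $Y$ by at most $1/8$ in total variation. If $k_{\rm in}$ and $k_{\rm out}$ are the total incoming and outgoing dimensions, the new Choi operators lie between $\Id/(8nk_{\rm out})$ and $k_{\rm in}\Id$. So in both cases we have a $\Lambda$-LDP scheme.

Draw $\xi$ uniformly from $\{\pm1\}^d$. Let the samples have law $(1-\alpha)\delta_0+\alpha\delta_\xi$, where $\alpha=\min(1,d/(8\Lambda n))$. A data set with $N$ nonzero entries gives an output law whose likelihood ratio to that of the zero data set is at most $e^{\Lambda N}$. By convexity of relative entropy,
\[
\sum_jI(\xi_j;Y)\le I(\xi;Y)\le\Lambda\alpha n\le d/8.
\]
By Pinsker's inequality, any guess of $\xi_j$ is correct with probability at most $\frac12+\sqrt{I(\xi_j;Y)/2}$. Thus on average at least $d/4$ signs are wrong, and at least $d/8$ are wrong in the unmodified scheme. Each wrong sign costs at least $\alpha^q$. \qedwhite

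\subsection{The summation scheme}\label{app:scheme}
All our upper bounds use the following construction. Hermitian inner products are linear in the second argument.

\paragraph{Encoding vectors as matrices.} Let $m\ge1$, $k=2m$ and $r=2m^2=k^2/2$. Identify $\R^r$ with $\C^{m\times m}$ by a real-linear map $u\mapsto B_u$ with $|u|^2=\|B_u\|_F^2/m$, and set
\[
H_u=\begin{pmatrix}0&B_u\\B_u^*&0\end{pmatrix}.
\]
Then $|u|\le\|H_u\|\le\sqrt m\,|u|$, and
\begin{equation}\label{eq:traces}
\Tr H_u=0,\qquad\Tr(H_uH_v)=k\ip uv,\qquad\Tr(H_tH_uH_v)=0.
\end{equation}

\paragraph{The probe and its correction.} View $\C^k\otimes\C^k$ as the space of $k\times k$ matrices, on which operators on the first factor act by left multiplication. For $\|H_t\|<1$, define the unit vector $\chi_t=((\Id+H_t)/k)^{1/2}$. By \eqref{eq:traces},
\begin{equation}\label{eq:gram}
\ip{\chi_t}{H_u\chi_t}=\ip tu,\qquad\ip{H_u\chi_t}{H_v\chi_t}=\ip uv.
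\end{equation}
Since $r+1\le k^2$, we may fix a subspace $\C e_0\oplus\C^r$ of $\C^k\otimes\C^k$. In it define the real vectors
\[
w_u(t)=\ip tu\,e_0+A_tu,\qquad A_t=(\Id-tt^\top)^{1/2}.
\]
They satisfy $\ip{e_0}{w_u}=\ip tu$ and $\ip{w_u}{w_v}=\ip uv$, exactly as in \eqref{eq:gram}. Hence there is a unitary $W_t$ with
\[
W_t\chi_t=e_0,\qquad W_tH_u\chi_t=w_u(t)\quad\text{for all }u.
\]
We can take $W_t$ smooth in $t$. Indeed, the vectors $\chi_t$ and $H_u\chi_t$ span a space of constant dimension $r+1$. Its orthogonal complements form a smooth vector bundle over a convex set, and so have a smooth orthonormal frame.

Let $\Omega=\{t:\|H_t\|\le1/2\}$. We have $A_t=\Id-g(|t|^2)tt^\top$ with $g(s)=1/(1+\sqrt{1-s})$, and $0\le g,g'\le1$ on $[0,1/4]$. So for $t\in\Omega$ and a unit vector $v$, the derivative in $t$ along $v$ satisfies
\begin{equation}\label{eq:dA}
|\partial_vA_tu|\le|t|\,|\ip uv|+2|\ip tu|.
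\end{equation}

\paragraph{The scheme.} The server prepares a register $L^2(\R^r)$ in a real Lipschitz wave function $\varphi(t)$ supported in $\Omega$. For each client $i=1,\dots,T$:
\begin{enumerate}
\item Controlled on $t$, the server prepares $\chi_t$ and sends its first factor.
\item The client applies a unitary $U_i$ and returns the system.
\item Controlled on $t$, the server applies $W_t$.
\end{enumerate}
Given the $U_i$, the final state is $\varphi(t)\bigotimes_i\psi_i(t)$ with $\psi_i(t)=W_tU_i\chi_t$. The server measures the momentum $-\iu\nabla_t$ and obtains $\omega\in\R^r$.

\begin{lemma}\label{lem:pointer}
Fix the $U_i$ and a unit vector $v$. The functions $a_i(t)=-\iu\ip{\psi_i}{\partial_v\psi_i}$ are real, and $\E\ip\omega v=\int\varphi^2\sum_ia_i$. For all real constants $c_i$,
\[
\E\Big(\ip\omega v-\sum_ic_i\Big)^2\le\int(\partial_v\varphi)^2+\int\varphi^2\Big[\Big(\sum_i(a_i-c_i)\Big)^2+\sum_i|\partial_v\psi_i-\iu c_i\psi_i|^2\Big].
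\]
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:avg} and Corollary~\ref{cor:upper}}
We need two geometric facts. The first is a Kashin decomposition for matrices, which goes back to \cite{st}.

\begin{lemma}\label{lem:geom}
Let $p=m^2$.
\begin{enumerate}
\item[(i)] There is a $p\times r$ matrix $D$ with orthonormal rows and the following property. For every unit $y\in\R^p$ there is a random $u$ such that $B_u$ is unitary and $\E Du=y/8$.
\item[(ii)] There is a real Lipschitz $\varphi$ supported in $\Omega$, with $\int\varphi^2=1$, such that $\int(\partial_v\varphi)^2\le Cr$ and $\int\varphi^2\ip tv^2\le C/r$ for all unit $v$.
\end{enumerate}
\end{lemma}

Let $m$ be the largest integer with $4m^2\le K$ and $m^2\le d$. Then $k\le\sqrt K$ and $p\ge\min(K,d)/16$.

\paragraph{One block of coordinates.} Suppose $T$ clients hold $x_i\in[-1,1]^p$. All parties share a uniform signed permutation matrix $O$. Client $i$ rounds $x_i$ without bias to $\xi_i\in\{\pm1\}^p$. With probability $1/2$ it draws $u_i$ from Lemma~\ref{lem:geom}(i) with $y=O\xi_i/\sqrt p$. Otherwise it draws $B_{u_i}$ from Haar measure on the unitary group. In both cases $H_{u_i}^2=\Id$ and $|u_i|=1$. It applies the unitary
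\[
U_i=(\Id+\iu H_{u_i})/\sqrt2.
\]
The server uses $\varphi$ from Lemma~\ref{lem:geom}(ii) and outputs $\hat s=32\sqrt p\,O^\top D\omega$.

\paragraph{Privacy.} The matrix $U_i$ is a fixed linear function of $(1,u_i)$. So the Choi operator is $\mathcal AM_x\mathcal A^*$, where $\mathcal A$ is fixed and $M_x=\E[(1,u_i)(1,u_i)^\top\mid x,O]$. Under Haar measure this moment matrix is $M_\circ=\operatorname{diag}(1,\Id/r)$. Every unit $u$ satisfies $(1,u)(1,u)^\top\preceq(1+r)M_\circ$. Therefore
\[
\tfrac12M_\circ\preceq M_x\preceq\tfrac12(2+r)M_\circ,
\]
and $2+r\le4m^2\le K$.

\paragraph{Accuracy.} Put $\tilde x_i=16\sqrt p\,O^\top Du_i$. Given $O$, these vectors are independent with means $x_i$, and $|\tilde x_i|^2\le256p$. Given $\xi_i$, the law of $\tilde x_i$ is invariant under the signed permutations that fix $\xi_i$. These act transitively on coordinates, so $\E\tilde x_{ij}^2\le256$.

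Now condition on $O$ and the $u_i$, and take $v=D^\top Oe_j$. We have $\psi_i=(e_0+\iu w_{u_i})/\sqrt2$, where $w_{u_i}$ is a real unit vector. Hence
\[
a_i=\tfrac12\ip{u_i}v=\tilde x_{ij}/(32\sqrt p),
\]
which does not depend on $t$. By \eqref{eq:dA},
\[
|\partial_v\psi_i-\iu a_i\psi_i|^2\le|\partial_v\psi_i|^2\le\ip{u_i}v^2+4\ip t{u_i}^2.
\]
By Lemmas~\ref{lem:pointer} and~\ref{lem:geom}(ii), $\hat s_j$ has conditional mean $\sum_i\tilde x_{ij}$ and conditional variance at most $C(p^2+\sum_i\tilde x_{ij}^2+T)$. Removing the conditioning, $\hat s_j$ is unbiased for $\sum_ix_{ij}$ with variance at most $C(p^2+T)$.

\paragraph{All coordinates.} Split $[d]$ into $G=\lceil d/p\rceil\le2d/p$ blocks, padding with zeros. Assign each client to an independent uniform block, and multiply each block's output by $G/n$. The result is unbiased. Each coordinate has variance at most
\[
\frac{G^2}{n^2}\,C\Big(p^2+\frac nG\Big)+\frac Gn\le C'\Big(\frac{d^2}{n^2}+\frac d{np}\Big).
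\]
This proves Theorem~\ref{thm:avg}.

For Corollary~\ref{cor:upper}, run the scheme on $M=2\lceil q\rceil+1$ disjoint equal groups, take coordinatewise medians, and clip to $[-1,1]$. (If $n<M$, a constant estimator suffices.) Let $\sigma^2$ bound each group's mean squared error for a coordinate of the population mean. By Chebyshev's inequality, the median errs by more than $s\sigma$ with probability at most $2^Ms^{-M-1}$. So its $q$-th moment is $O_q(\sigma^q)$. For the three product models, apply this to $\operatorname{sign}X_j$, $\mathbf 1\{|X_j|>1\}$ and $X_j$, respectively. Their means are bi-Lipschitz functions of $\theta_j$. \qedwhite

\subsection{Proof of Proposition~\ref{prop:uplink}}
Fix the shared randomness and an instruction, and let $B$ be the message of a client with sample $X$. Under either constraint, the Holevo information $I(X;B)$ is at most $\ln K$. The coordinates of $X$ are independent, so $\sum_jI(X_j;B)\le\ln K$.

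The quantum Fisher information $F_j$ of $B$ for the scalar parameter $\theta_j$ is attained by a measurement \cite{bc}. Call its outcome $Y_j$. A law with mean $a$ has relative entropy at least $a^2/2$ from $\mathcal N(0,1)$. Therefore
\[
F_j=\E\big(\E[X_j-\theta_j\mid Y_j]\big)^2\le2I(X_j;Y_j)\le2I(X_j;B).
\]
Quantum Fisher information is monotone under channels and additive on product states. Given the instruction, a new message is in a product state with the server's memory. So each client raises the server's information about $\theta_j$ by at most the average of $F_j$ over instructions. Summing over $j$ and over clients proves the claim. \qedwhite

\subsection{Proof of Theorems~\ref{thm:localb} and~\ref{thm:localeps}}\label{app:local}
\paragraph{Properties of moment-private statistics.} Any measurable family of matrices $M_x\succeq0$ with top-left entry $1$ is the family of moment matrices of some $Z$. Indeed, take the prescribed mean plus the square root of the prescribed covariance applied to random signs. If $M_x\preceq KM_{x'}$ for all $x,x'$, this $Z$ is bounded.

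The matrices $M_x$ of a moment-private $Z$ have a common kernel. After an affine change that removes the kernel, we may assume $\E_{\theta_0}M_X=\Id$. Then $K^{-1}\Id\preceq M_x\preceq K\Id$. With $e_0$ the first basis vector,
\[
L_\theta(Z)=C_\theta^\top(\E_\theta M_X)^{-1}C_\theta,\qquad C_\theta=\int M_xe_0\,\nabla f_\theta(x)^\top d\lambda.
\]
By the $L^1$ continuity of $f_\theta$ and $\nabla f_\theta$, we get $L_\theta(Z)\to L_{\theta_0}(Z)$ as $\theta\to\theta_0$, uniformly in $Z$. Thus $\mathcal L_\theta(\varepsilon)$ is continuous in $\theta$ in Hausdorff distance.

The set $\mathcal L_\theta(\varepsilon)$ is also convex. If $\xi$ is an independent $\mathsf{Bern}(\alpha)$ variable, then $(\xi,\xi Z_1,(1-\xi)Z_2)$ is moment-private and has linear information $\alpha L(Z_1)+(1-\alpha)L(Z_2)$.

\paragraph{Lower bounds.} We first show that under $\varepsilon$-LDP each matrix $Q$ in \eqref{eq:single} belongs to $\mathcal L_\theta(\varepsilon)$. On the real vector space of operators on the client's message space, consider the forms
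\[
M_x(A,B)=\operatorname{Re}\Tr\big(\tau A\,\Gamma(x)B^*\big).
\]
They are positive semidefinite, with $M_x(\Id,\Id)=1$ and $M_x\preceq KM_{x'}$. Choose a basis that starts with $\Id$. This gives a moment-private $Z$ whose affine functions $\ell_A$ satisfy $\E[\ell_A\ell_B\mid X=x]=M_x(A,B)$ and $\ell_{\Id}=1$. With $s$ and $N$ as in Appendix~\ref{app:fisher},
\[
\E[s\,\ell_A]=\operatorname{Re}\Tr(\tau A\dot\Gamma)=\operatorname{Re}\Tr(\tau A\bar\Gamma N^*)=\E[\ell_A\ell_N]\quad\text{for all }A.
\]
So $\ell_N$ is the best affine predictor of $s$, and $\E\ell_N^2=v^\top Qv$. This holds for every $v$, so $Q=L_\theta(Z)$.

Let $\mathcal J_\theta$ be $\mathcal B_\theta(4^b-1)$ or the closure of $\mathcal L_\theta(\varepsilon)$, according to the constraint. In both cases $\mathcal J_\theta$ is compact, convex and continuous in $\theta$. By Theorem~\ref{thm:fisher} or by \eqref{eq:single}, $I_Y(\theta)/n$ is dominated by an element of $\mathcal J_\theta$. Compactness and convexity preserve this when we pass to the limit of quantizations and average over the shared randomness.

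Apply Lemma~\ref{lem:vt} with a fixed prior on the ball of radius $h$ around $\theta_0$. Then $\bar J/n\preceq J+\eta\,\Id$ for some $J\in\mathcal J_{\theta_0}$. Here $\eta$ does not depend on the scheme, and tends to $0$ as $n\to\infty$ and then $h\to0$. Compactness and the continuity of $\Phi_q$ give $\underline{\mathsf R}_q\ge\kappa(q)V_q(\mathcal J_{\theta_0})$.

\paragraph{Upper bounds.} We use two lemmas.

\begin{lemma}\label{lem:sum}
Let $|u_1|,\dots,|u_T|\le\rho$. In the summation scheme, take $U_i=e^{\iu\delta H_{u_i}}$ with $\delta=T^{-3/10}$. For a suitable $\varphi$ not depending on the $u_i$,
\[
\E\Big|\omega/\delta-\sum_iu_i\Big|^2\le C_{m,\rho}\,T^{4/5}.
\]
\end{lemma}

\begin{lemma}\label{lem:est}
Let $Z$ be a bounded randomized function of $X$ with $L=L_{\theta_0}(Z)\succ0$, and let $Z_i$ be its independent copies at the clients. Suppose that for all large $T$, a round-trip scheme on $T$ clients meets the constraint and estimates $\sum_iZ_i$ with mean squared error $o(T)$ at $\theta_0$. Then $\overline{\mathsf R}_q(\theta_0)\le\mu(q)\Phi_q(L)$.
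\end{lemma}

\emph{Communication.} Take $k=2^b$, so $r=4^b/2$. Write a nonsingular $J\in\mathcal B_{\theta_0}(r)$ as $I_X^{1/2}\bar PI_X^{1/2}$, where $0\prec\bar P\preceq\Id$ and $\Tr\bar P\le r$. The polytope $\{a\in[0,1]^d:\sum_ja_j\le r\}$ has only $0/1$ vertices. After diagonalizing $\bar P$, we see that $\bar P=\E P$ for a random orthogonal projection $P$ of rank at most $r$ that takes finitely many values.

Draw an independent $P$ for each client from the shared randomness. Let $Z=P\tilde S$, where $\tilde S$ is a bounded truncation of $I_X^{-1/2}S_{\theta_0}(X)$. As the truncation is removed, $\Cov(Z)\to\bar P$ and $\Cov(S,Z)\to I_X^{1/2}\bar P$, so $L_{\theta_0}(Z)\to J$. Clients with the same $P$ hold vectors in a common space of dimension at most $r$. Apply Lemma~\ref{lem:sum} to each such group and add the results. Lemma~\ref{lem:est} gives the upper bound of Theorem~\ref{thm:localb}.

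\emph{Privacy.} Take a moment-private $Z\in\R^p$ with $L_{\theta_0}(Z)\succ0$, bounded and normalized as above. With probability $\eta>0$, replace it by independent random signs. This multiplies $L_{\theta_0}(Z)$ by $(1-\eta)^2$. The new moment matrices satisfy
\begin{equation}\label{eq:slack}
KM_{x'}-M_x\succeq(K-1)\eta\,\Id.
\end{equation}
Let $\gamma_1,\dots,\gamma_p$ be anticommuting Hermitian unitaries of size $m=2^p$. Embed $\R^p$ isometrically in $\R^r$ by $B_Z=\sum_jZ_j\gamma_j$. Then $H_Z^2=|Z|^2\Id$, so
\[
e^{\iu\delta H_Z}=\cos(\delta|Z|)\,\Id+\iu\delta\,\frac{\sin(\delta|Z|)}{\delta|Z|}H_Z.
\]
For fixed $\delta$, this is a fixed linear function of a real vector equal to $(1,Z)+O(\delta^2)$. Hence the client's Choi operator is $\mathcal A(M_x+O(\delta^2))\mathcal A^*$, where $\mathcal A$ does not depend on $x$ and the error is uniform in $x$. By \eqref{eq:slack}, the scheme of Lemma~\ref{lem:sum} is $\varepsilon$-LDP for all large $T$. Apply Lemma~\ref{lem:est} and let $\eta\to0$.

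\paragraph{The remaining claims.} If $4^b\ge2d$, then $I_X\in\mathcal B_{\theta_0}(4^b/2)$. The upper bound then meets the local asymptotic minimax bound for unconstrained estimators \cite[Chapter~8]{vdv}. If $4^b\le d$, the compact set $\mathcal B_{\theta_0}(4^b-1)$ does not contain $I_X$. So its value $V_2$ exceeds $\Tr I_X^{-1}$.

Finally we prove \eqref{eq:sdp}. Let $Z$ be moment-private with $L=L_{\theta_0}(Z)\succ0$, and let $\ell(Z)$ be the best affine predictor of $S$. Then $L^{-1}\ell(Z)$ is feasible in \eqref{eq:sdp}, with value $\Tr L^{-1}$. Conversely, a feasible $Z$ has $L_{\theta_0}(Z)=\Cov(Z)^{-1}$, so $\Phi_2(L_{\theta_0}(Z))\le\E|Z|^2$. \qedwhite

\section{Proof of Lemmas}

\subsection{Proof of Lemma~\ref{lem:vt}}
Let $\tilde S$ be the sum of $\nabla\log\pi(\theta)$ and the score of $Y$, so that $\E\tilde S\tilde S^\top=\bar J$. Put $\xi=\hat\theta_j-\theta_j$. For $g\in C_c^1(\R)$, the gradient of $\pi(\theta)\E_\theta g(\xi)$ integrates to zero. Thus $\E[g(\xi)\tilde S]=\E[g'(\xi)]e_j$. Take the inner product with $\bar J^{-1}e_j$ and apply Cauchy--Schwarz:
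\[
(\E g'(\xi))^2\le\E g(\xi)^2/(\bar J^{-1})_{jj}.
\]
By the variational characterization of Fisher information, $\xi$ has a density with Fisher information at most $1/(\bar J^{-1})_{jj}$. We may assume $\E|\xi|^q<\infty$. Stam's inequality gives $e^{2h(\xi)}\ge2\pi e(\bar J^{-1})_{jj}$ for the differential entropy $h(\xi)$. The maximum entropy bound used in \cite{co} is
\[
e^{h(\xi)}\le2e^{1/q}\Gamma(1/q)q^{1/q-1}(\E|\xi|^q)^{1/q}.
\]
Combine the two inequalities and sum over $j$. \qedwhite

\subsection{Proof of Lemma~\ref{lem:pointer}}
Since $|\psi_i|=1$, the function $a_i$ is real. Write $-\iu\partial_v\psi_i=a_i\psi_i+\zeta_i$ with $\zeta_i\perp\psi_i$. Then $|\zeta_i|\le|\partial_v\psi_i-\iu c_i\psi_i|$. For $\Psi=\varphi\bigotimes_i\psi_i$,
\[
\Big(-\iu\partial_v-\sum_ic_i\Big)\Psi=\Big(-\iu\partial_v\varphi+\varphi\sum_i(a_i-c_i)\Big)\bigotimes_i\psi_i+\varphi\sum_i\zeta_i\otimes\bigotimes_{l\ne i}\psi_l.
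\]
For each $t$, the $T+1$ tensors on the right are orthogonal. The squared $L^2$ norm of the left side is the second moment in the lemma, which gives the bound. Taking the inner product with $\Psi$ and using $\int\varphi\,\partial_v\varphi=0$ gives the mean. \qedwhite

\subsection{Proof of Lemma~\ref{lem:geom}}
Let $g$ be standard Gaussian in $\R^r$. A real $m\times m$ standard Gaussian matrix has expected norm at most $2\sqrt m$. Hence $\E\|B_g\|\le4m$.

(i) Let $\mathcal K=\{u:\|B_u\|\le1\}$, which is the convex hull of the unitaries, and let $h_{\mathcal K}$ be its support function. Put $\mathcal T=\{a:|a|=1,\ h_{\mathcal K}(a)\le1/8\}$. Suppose $\mathcal T$ is nonempty. Since $\ip ga\le\|B_g\|h_{\mathcal K}(a)$, we have $\E\sup_{a\in\mathcal T}\ip ga\le m/2$. For a $p\times r$ standard Gaussian matrix $G$, Gordon's inequality \cite{gordon} states that
\[
\E\min_{a\in\mathcal T}|Ga|\ge\E|\mathcal N(0,\Id_p)|-\E\sup_{a\in\mathcal T}\ip ga.
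\]
The right side is at least $m/\sqrt2-m/2>0$. So some subspace of dimension $r-p=p$ avoids $\mathcal T$, which is also true if $\mathcal T$ is empty. Let the rows of $D$ be an orthonormal basis of that subspace. The support function of $D\mathcal K$ exceeds $1/8$ on the unit sphere, so $D\mathcal K$ contains the ball of radius $1/8$.

(ii) Let $\gamma$ be the density of $\sigma g$ with $\sigma=1/(32m)$. By Markov's inequality, $\|H_{\sigma g}\|\le1/4$ with probability at least $1/2$. The cutoff $\varrho(t)=\min(1,(2-4\|H_t\|)_+)$ is $4\sqrt m$-Lipschitz and supported in $\Omega$. Take $\varphi=\alpha\varrho\sqrt\gamma$, where the normalizing constant satisfies $\alpha^2\le2$. Then $\int\varphi^2\ip tv^2\le2\sigma^2$ and $\int(\partial_v\varphi)^2\le64m+\sigma^{-2}$. \qedwhite

\subsection{Proof of Lemma~\ref{lem:sum}}
Constants may depend on $m$ and $\rho$. Uniformly in $|u|\le\rho$, and in the $C^1$ norm on $\Omega$,
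\[
\psi=W_te^{\iu\delta H_u}\chi_t=e_0+\iu\delta w_u-\tfrac12\delta^2y_u+O(\delta^3),\qquad y_u=W_tH_u^2\chi_t.
\]
By \eqref{eq:gram}, both $\ip{e_0}{y_u}$ and $|w_u|^2$ equal $|u|^2$ for all $t$. As $w_u$ is real, the terms of order $\delta^2$ in $\ip\psi{\partial_v\psi}$ vanish. With $c=\delta\ip uv$, this and \eqref{eq:dA} give
\[
a-c=O(\delta^3),\qquad\partial_v\psi-\iu c\psi=\iu\delta\,\partial_vA_tu+O(\delta^2)=O(\delta|t|+\delta^2).
\]
Let $\varphi$ be a fixed smooth bump in $\Omega$, shrunk by the factor $h=T^{-1/10}$ and renormalized. Summing Lemma~\ref{lem:pointer} over an orthonormal basis gives
\[
\E\Big|\omega/\delta-\sum_iu_i\Big|^2\lesssim\delta^{-2}h^{-2}+T^2\delta^4+T(h^2+\delta^2)\lesssim T^{4/5}.
\]
\qedwhite

\subsection{Proof of Lemma~\ref{lem:est}}
Let $\ell(Z)$ be the best affine predictor of $S$ at $\theta_0$. Then $\E\ell=0$ and $\E\ell\ell^\top=\E\ell S^\top=L$. From a batch of $T$ clients, the server obtains $\xi\in\R^d$ with
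\[
\E_{\theta_0}\Big|\xi-T^{-1/2}\sum_i\ell(Z_i)\Big|^2\to0\qquad(T\to\infty).
\]
Projecting onto a ball that contains the range of the target, we may assume $\xi$ is bounded for each $T$. The map $\nu(\theta)=T^{-1/2}\E_\theta\xi$ is then $C^1$. By Cauchy--Schwarz, as $T\to\infty$,
\begin{equation}\label{eq:limit}
\nabla\nu(\theta_0)=\E\Big[\xi\;T^{-1/2}\sum_iS(X_i)^\top\Big]\to L,\qquad\Cov_{\theta_0}(\xi)\to L.
\end{equation}
Fix a large $T$, so that $\nu$ is invertible near $\theta_0$. Let $\Upsilon$ be a Lipschitz map on $\R^d$ that equals $\nu^{-1}$ near $\nu(\theta_0)$. Run $\lfloor n/T\rfloor$ independent batches, with average output $\bar\xi$, and set $\hat\theta=\Upsilon(T^{-1/2}\bar\xi)$.

Let $h$ be small, and let $\theta_n\to\theta$ in the ball of radius $h$ around $\theta_0$. The central limit theorem for bounded arrays and the delta method show that, under $\theta_n$,
\[
\sqrt n(\hat\theta-\theta_n)\Rightarrow\mathcal N\big(0,\ \nabla\nu(\theta)^{-1}\Cov_\theta(\xi)\nabla\nu(\theta)^{-\top}\big).
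\]
All moments converge, by Hoeffding's inequality and because $\Upsilon$ is Lipschitz. The limiting covariance is continuous in $\theta$. By \eqref{eq:limit}, its value at $\theta_0$ tends to $L^{-1}$ as $T\to\infty$. Letting $n\to\infty$, then $h\to0$, then $T\to\infty$ gives $\overline{\mathsf R}_q(\theta_0)\le\mu(q)\Phi_q(L)$. \qedwhite

\end{document}
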